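\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\GE}{\mathrm{GE}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nuc}[1]{\|#1\|_*}
\newcommand{\fro}[1]{\|#1\|_{\mathrm F}}

\title{How the generalization error of kernel matrix completion grows with the matrix size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Row and column kernels can enter matrix completion through a low-rank factorization, or through ridge regression with their Kronecker product. The two approaches have Rademacher bounds of the same order, yet only the first has been observed to overfit more as the matrix grows. This paper determines the worst-case expected gap between testing and training loss of both estimators, up to universal constants. With penalties that confine the estimates to norm $O(t)$, and $m\ge t^2\ln^2t$ observations, the gap is $t^2/m$ for ridge regression and $\min\{t/\sqrt m,\,(kt^4/m^2)^{1/3},\,k^2t^2/m\}$ for the factorization. Here $k$ is the smaller of $t$ and the shorter side of the matrix.
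\end{abstract}

\section{Introduction}

Matrix completion (MC) estimates a matrix from a few of its entries, as when ratings are predicted in a recommender system. Known similarities among rows and among columns can be encoded in two kernels. Kernel MC (KMC) uses them to regularize the factors of the matrix \cite{bazerque,zhou}, which amounts to a nuclear norm penalty in feature space \cite{abernethy}. Kronecker kernel MC and extrapolation (KKMCEX) instead runs ridge regression with the product of the kernels \cite{kkmcex}.

A usual measure of overfitting is the generalization error (GE), the testing loss minus the training loss. Most analyses bound it uniformly over a hypothesis class, either without prior information \cite{srebro,sss} or with it \cite{chiang,ledent21}. The resulting GE bounds decay as $m^{-1/2}$ in the number $m$ of observations. Error bounds for nuclear norm penalized estimators are also available, under assumptions on the matrix, the noise or the sampling \cite{klt,ledent23}. Distribution-free rates of order $1/m$ are known for strongly convex penalties \cite{zhang,sridharan}. For general convex penalties, the known fast rate is proportional to the number of parameters \cite{yang}, which for KMC can be the number of entries in the matrix. Uniform stability does not close this gap, since it fails even for the Lasso \cite{xu}.

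Gim\'enez-Febrer, Pag\`es-Zamora and Giannakis \cite{source} argue that the GE of KKMCEX, unlike that of other methods, is independent of the matrix size. In their experiments it stays flat while the GE of KMC increases. Their upper bounds cannot establish such a difference. In fact, the KMC class lies in a ball of the Kronecker kernel space, and for bounded kernels Theorems 3 and 4 of \cite{source} give both methods the same size-free order. This raises a question about the estimators rather than their classes: does KMC really overfit more as the matrix grows, and by how much?

The present paper answers this question in the worst case, with matching upper and lower bounds. The ratio between the two GEs grows first as the square of the shorter side of the matrix, then as its cube root, and then stops growing. In particular, at a fixed penalty per observation KMC has a $1/m$ rate that is free of all dimensions, although its objective is not strongly convex. To our knowledge, this rate, the intermediate rate $m^{-2/3}$, and the matching lower bounds are new.

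\section{MC with row and column kernels}

Let $M\in[-1,1]^{N\times L}$, with $N\le L$, be the data matrix, including any noise. Let $K_w$ and $K_h$ be positive semidefinite row and column kernel matrices with diagonal entries at most one. Write $K_w=\Phi_w\Phi_w^T$ and $K_h=\Phi_h\Phi_h^T$ with factors of full column rank. Their rows $x_i^T$ and $y_j^T$ are the features. Observing entry $(i,j)$ yields the pair $(Z,v)=(x_iy_j^T,M_{i,j})$, where $\nuc{Z}=\fro{Z}\le1$. The estimate $\Phi_wA\Phi_h^T$ then incurs the loss
\[
l(A)=(v-\ip{A}{Z})^2 .
\]
We write $Pg$ for the mean of $g$ under a distribution $P$ on observations, and $P_m$ for the empirical distribution of the training set $\mathcal S_m$. The spectral norm is $\|\cdot\|_2$, and $\lesssim$, $\gtrsim$, $\asymp$ hide universal constants only.

KMC minimizes, over matrices $B$ and $C$ with $p$ columns,
\begin{equation}\label{eq:fact}
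\sum_{(i,j)\in\mathcal S_m}\big(M_{i,j}-(K_wBC^TK_h)_{i,j}\big)^2+\mu\big(\Tr(B^TK_wB)+\Tr(C^TK_hC)\big).
\end{equation}
Put $A=\Phi_w^TBC^T\Phi_h$ and $\mu=m/t$. By the factorized form of the nuclear norm \cite{srebro}, \eqref{eq:fact} amounts to minimizing $J_{P_m}$ over matrices of rank at most $p$, where
\begin{equation}\label{eq:J}
J_P(A)=Pl(A)+\frac2t\nuc{A}.
\end{equation}
We take $p\ge\min(N,t)$. Lemma~\ref{lem:curv} below shows that the rank constraint is then inactive, so a KMC estimate is any minimizer of $J_{P_m}$. It also shows that every such estimate has $\nuc{A}\le t/4$. Identity kernels give MC without prior information.

KKMCEX is ridge regression with the kernel $K_h\otimes K_w$. With $\mu=m/t^2$, it minimizes $J^R_{P_m}$, where
\begin{equation}\label{eq:JR}
J^R_P(A)=Pl(A)+t^{-2}\fro{A}^2 .
\end{equation}
Its estimate has $\fro{A}\le t/2$, as shown in Section~\ref{sec:ridge}. Thus $t$ is the radius of both methods, and the ball available to KKMCEX contains the one available to KMC.

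\section{Generalization error of the estimators}

We treat both sampling models discussed in \cite{source}. In the inductive model, $m$ entries are drawn independently from a distribution $P$, and the GE of an estimate $\hat A$ is $(P-P_m)l(\hat A)$. In the transductive model \cite{yaniv}, a fixed set $\mathcal S_n$ of $n=m+u$ distinct entries is split uniformly at random into $m$ training and $u$ testing entries. The GE is then the mean testing loss minus $P_ml(\hat A)$.

\begin{definition}
Given $N,L,m,t$ and a sampling model, $\mathcal G_K$ and $\mathcal G_R$ are the suprema of the expected GE of KMC and KKMCEX, respectively. They are taken over $M$, the kernels, the distribution $P$ or the set $\mathcal S_n$, and the rule for choosing among minimizers.
\end{definition}

Throughout, we assume $t\ge16$, $N\ge8$ and $m\ge t^2\ln^2t$. In the transductive model we also assume $u\ge m$ and, for the lower bounds only, $L\ge m+u$. Define
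\[
k=\min(N,t),\qquad s=m/t^2,\qquad \psi=\min\{k^2,\ (ks)^{1/3},\ s^{1/2}\}.
\]

\begin{theorem}\label{th:main}
In both sampling models,
\[
\mathcal G_K\asymp\frac{t^2}{m}\,\psi=\min\left\{\frac{k^2t^2}{m},\ \Big(\frac{kt^4}{m^2}\Big)^{1/3},\ \frac{t}{\sqrt m}\right\}
\qquad\text{and}\qquad
\mathcal G_R\asymp\frac{t^2}{m}.
\]
\end{theorem}

The rest of this section proves Theorem~\ref{th:main}. Two reductions let us handle both models at once.

For the upper bounds, it suffices to study a \emph{paired model}. Here $m$ pairs of observations are fixed, with repetitions allowed. Independent fair coins assign one member of each pair to training and the other to testing. Indeed, the expected GE is unchanged if we test on $m$ fresh draws in the inductive model, or on $m$ random testing entries in the transductive one. Match these at random with the training observations, and condition on the unordered pairs.

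For the lower bounds, it suffices to study the inductive model with ties broken by least Frobenius norm. This minimizer is unique, is supported on the spans of the training features, and depends on nothing but the training observations. Given an inductive instance, draw $n$ independent observations. Keep the rows, and give each observation its own column, with the same feature and value. Set unused features and entries to zero. This produces $n$ distinct entries of an $N\times L$ matrix. By exchangeability, their expected transductive GE averages to the expected inductive GE, so it is at least that large for some draw.

\subsection{Curvature of the KMC objective}

The objective \eqref{eq:J} can be constant along many directions. We show that all of them lie in one square block of side at most $2k$, outside which KMC is as curved as KKMCEX. The idea has a precedent in $\ell_1$ regularization, where a square-summable subgradient has only finitely many large coordinates \cite{bredies}.

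\begin{lemma}\label{lem:curv}
Let $P$ be any distribution on observations, let $A_0$ minimize $J_P$, and put $r=v-\ip{A_0}{Z}$. Then $Pr^2\le1$, $\nuc{A_0}\le t/4$ and $\operatorname{rank}A_0\le k$. Moreover, there are orthogonal projectors $U,V$ of a common rank $k_0\le2k$ with the following property. If $\Pi\Delta=U\Delta V$, $\Pi^\perp=I-\Pi$ and $\nuc{A_0+\Delta}\le t/4$, then
\begin{equation}\label{eq:curv}
J_P(A_0+\Delta)-J_P(A_0)\ \ge\ Q(\Delta):=P\ip{\Delta}{Z}^2+t^{-2}\fro{\Pi^\perp\Delta}^2 .
\end{equation}
\end{lemma}

\begin{proof}
We have $Pr^2\le J_P(A_0)\le J_P(0)\le1$. With $Y=tP[rZ]$, optimality of $A_0$ is equivalent to
\begin{equation}\label{eq:kkt}
\|Y\|_2\le1,\qquad \ip{Y}{A_0}=\nuc{A_0}.
\end{equation}
Hence $\nuc{A_0}=tP[r(v-r)]\le t/4$. Since $\nuc{Z}\le1$, we also have $\nuc{Y}\le tP|r|\le t$. By \eqref{eq:kkt}, each singular pair $(a,b)$ of $A_0$ with nonzero singular value satisfies $a^TYb=1$. Summing over these pairs gives $\operatorname{rank}A_0\le\nuc{Y}\le t$, and the rank is also at most $N$. Expanding the square, for every $A=A_0+\Delta$,
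\begin{equation}\label{eq:breg}
J_P(A)-J_P(A_0)=P\ip{\Delta}{Z}^2+\frac2t\big(\nuc{A}-\ip{Y}{A}\big).
\end{equation}

Let $U$ and $V$ project onto the left and right singular vectors of $Y$ whose singular values exceed $1/2$. Their number is $k_0\le\min(N,2t)$. For unit vectors $a,b$, put $\delta_1=1-\|Ua\|^2$ and $\delta_2=1-\|Vb\|^2$. Then
\[
a^TYb\le\sqrt{(1-\delta_1)(1-\delta_2)}+\tfrac12\sqrt{\delta_1\delta_2}\le1-\tfrac14(\delta_1+\delta_2),
\]
and therefore
\[
\fro{\Pi^\perp(ab^T)}^2=1-(1-\delta_1)(1-\delta_2)\le4(1-a^TYb).
\]
Apply this to the singular value decomposition $A=\sum_i\lambda_ia_ib_i^T$. The triangle and Cauchy--Schwarz inequalities give
\[
\fro{\Pi^\perp A}^2\le\Big(\sum_i\lambda_i\Big)\sum_i\lambda_i\fro{\Pi^\perp(a_ib_i^T)}^2\le4\nuc{A}\big(\nuc{A}-\ip{Y}{A}\big).
\]
Taking $A=A_0$ shows that $\Pi^\perp A_0=0$. Taking $A=A_0+\Delta$, with $4\nuc{A}\le t$, and substituting in \eqref{eq:breg} proves \eqref{eq:curv}.
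\end{proof}

Lemma~\ref{lem:curv} requires neither a unique minimizer nor a gap in the spectrum of $Y$. It explains why the matrix size stops mattering at $N=t$: a subgradient of nuclear norm at most $t$ has room for only $O(t)$ large singular values.

\subsection{Upper bound for KMC}

We split the GE into a linear and a quadratic process, each offset by the curvature, as in \cite{liang}. As in \cite{vz}, the quadratic process is handled by matrix concentration. We use the following consequence of \cite[Lemmas 3.4 and 4.3]{tropp}: for fixed symmetric matrices $H,H_1,\dots,H_m$ and independent uniform signs $\sigma_i$,
\begin{equation}\label{eq:tropp}
\E\Tr\exp\Big(H+\sum_i\sigma_iH_i\Big)\le\Tr\exp\Big(H+\frac12\sum_iH_i^2\Big).
\end{equation}

\begin{theorem}\label{th:upper}
In the paired model, let $P$ be uniform on the $2m$ observations. Suppose that a minimizer $A_0$ of $J_P$ has residuals $|r|\le\beta$ on these observations, where $\beta>0$. Then, however ties are broken, KMC satisfies
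\begin{equation}\label{eq:upper}
\E\,\GE\lesssim\frac{t^2\ln k}{m}+\min\left\{\frac{\beta^2k^2}{m},\ \Big(\frac{\beta^2t^2k}{m^2}\Big)^{1/3},\ \frac t{\sqrt m}\right\}.
\end{equation}
\end{theorem}

\begin{proof}
Mark the members of each pair by $+$ and $-$, and let $\sigma_i$ be the mark of the $i$th training observation. Define
\[
\nu g=\frac1{2m}\sum_{i=1}^m\sigma_i(g_i^+-g_i^-).
\]
The training and testing distributions are $P+\nu$ and $P-\nu$, so $\GE=-2\nu l(\hat A)$. Put $\Delta=\hat A-A_0$, $f=\ip{\Delta}{Z}$, and
\[
W=-\nu\big(l(\hat A)-l(A_0)\big)=2\nu(rf)-\nu(f^2).
\]
Since $A_0$ does not depend on $\sigma$, we have $\E\,\GE=2\E W$. Lemma~\ref{lem:curv} applied to $P+\nu$ gives $\nuc{\hat A}\le t/4$, and so $\nuc{\Delta}\le t/2$. The inequality $J_{P+\nu}(\hat A)\le J_{P+\nu}(A_0)$ and \eqref{eq:curv} give $Q(\Delta)\le W$. Consequently,
\[
W\le 2W-Q(\Delta)=T_1+T_2,\qquad T_1=4\nu(rf)-\tfrac12Q(\Delta),\quad T_2=-2\nu(f^2)-\tfrac12Q(\Delta).
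\]

\emph{The linear term.} Define a linear map from $\R^m$ to matrices by
\[
\mathcal Z\gamma=\frac1{2m}\sum_i\gamma_i(r_i^+Z_i^+-r_i^-Z_i^-).
\]
Then $\nu(rf)=\ip{\mathcal Z\sigma}{\Delta}$, and the squared singular values of $\mathcal Z$ sum to at most $Pr^2/m\le1/m$. Fix an integer $D\ge0$. Let $R$ project onto the $D$ leading right singular vectors of $\Pi\mathcal Z$, with $R=I$ if $D\ge m$. Put $\sigma'=R\sigma$ and $\sigma''=\sigma-\sigma'$. The Cauchy--Schwarz inequality and norm duality give
\begin{align*}
\ip{\mathcal Z\sigma'}{\Delta}&\le\frac{\beta}{2m}\sum_i|\sigma_i'|\,(|f_i^+|+|f_i^-|)\le\beta\|\sigma'\|\sqrt{Pf^2/m},\\
\ip{\mathcal Z\sigma''}{\Delta}&\le\fro{\mathcal Z\sigma''}\fro{\Pi^\perp\Delta}+\tfrac t2\|\Pi\mathcal Z\sigma''\|_2 .
\end{align*}
Use $4xy-y^2/2\le8x^2$ with each of the two terms of $Q$. Since $\E\|\sigma'\|^2\le D$ and $\E\fro{\mathcal Z\sigma''}^2\le1/m$, we obtain
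\begin{equation}\label{eq:T1}
\E T_1\le\frac{8\beta^2D}{m}+\frac{8t^2}{m}+2t\,\E\|\Pi\mathcal Z\sigma''\|_2 .
\end{equation}

The last expectation vanishes for $D=k_0^2$, because $\Pi$ has rank $k_0^2$. For $D=0$ it is at most $m^{-1/2}$. For general $D$, the map $\Pi\mathcal Z(I-R)$ has squared operator norm at most $1/(m(D+1))$. Thus, for unit vectors $a,b$, the variable $a^T(\Pi\mathcal Z\sigma'')b$ is a Rademacher sum with at most this variance. Take $1/4$-nets of the unit spheres in the ranges of $U$ and $V$, each with at most $9^{k_0}$ points. The spectral norm is at most twice the maximum of these sums over the nets \cite[Ch.~4]{vershynin}, so the sub-Gaussian maximal inequality yields
\[
\E\|\Pi\mathcal Z\sigma''\|_2\le2\sqrt{\frac{2\ln(9^{2k_0})}{m(D+1)}}\le6\sqrt{\frac{k_0}{m(D+1)}} .
\]
The choices $D=k_0^2$, $D=\lfloor(t^2km/\beta^4)^{1/3}\rfloor$ and $D=0$ now give the three entries of the minimum in \eqref{eq:upper}, up to a constant factor and the added term $8t^2/m$.

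\emph{The quadratic term.} Let $\mathcal V$ be spanned by the range of $\Pi$ and the $2m$ matrices $Z_i^\pm$. This space is invariant under $\Pi$. Projecting $\Delta$ onto it preserves $f$ and increases neither $\fro{\Delta}$ nor $\fro{\Pi^\perp\Delta}$. On $\mathcal V$, define the symmetric operators
\[
\mathcal C_i^\pm=Z_i^\pm\ip{Z_i^\pm}{\cdot},\qquad
\mathcal C=\frac1{2m}\sum_i(\mathcal C_i^++\mathcal C_i^-),\qquad
\mathcal A_i=\frac{\mathcal C_i^--\mathcal C_i^+}{m}.
\]
As $\fro{\Delta}\le t$, we have $T_2\le t^2\max\{0,\lambda_{\max}(\mathcal X)\}$, where
\[
\mathcal X=\sum_i\sigma_i\mathcal A_i-\tfrac12(\mathcal C+t^{-2}\Pi^\perp).
\]
Since $(\mathcal C_i^\pm)^2\preceq\mathcal C_i^\pm$, it holds that $\sum_i\mathcal A_i^2\preceq4\mathcal C/m$. Apply \eqref{eq:tropp} to $m\mathcal X/4$, and use the monotonicity of the trace exponential. The terms in $\mathcal C$ cancel, leaving
\[
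\E\Tr e^{m\mathcal X/4}\le\Tr e^{-s\Pi^\perp/8}\le k_0^2+2me^{-s/8}.
\]
The assumption $s\ge\ln^2t$ gives $m=st^2\le se^{2\sqrt s}$, so $me^{-s/8}\lesssim1$. By Jensen's inequality,
\begin{equation}\label{eq:T2}
\E T_2\le\frac{4t^2}{m}\ln\big(1+k_0^2+2me^{-s/8}\big)\lesssim\frac{t^2}{m}\ln(2+k_0).
\end{equation}
Adding the bounds on $\E T_1$ and $\E T_2$ proves \eqref{eq:upper}.
\end{proof}

Since $|r|\le1+t/4$, we may always take $\beta=t$. Moreover, $\ln k\le\min(k,\sqrt s)$ implies $\ln k\le\psi$, which absorbs the first term of \eqref{eq:upper}. This proves $\mathcal G_K\lesssim t^2\psi/m$.

\subsection{Lower bound for KMC}

In the inductive model, $\GE=J_P(\hat A)-J_{P_m}(\hat A)$. Since $\E\min J_{P_m}\le\min J_P$, both brackets in
\begin{equation}\label{eq:split}
\E\,\GE=\big[\E J_P(\hat A)-\min J_P\big]+\big[\min J_P-\E\min J_{P_m}\big]
\end{equation}
are nonnegative. We bound the first one from below for every estimator. The construction places a cube of matrices in a face of the nuclear norm ball, where the penalty cannot distinguish them. Each coordinate of the cube is visible only through rare entries with large residuals. Rare observations of high leverage also drive the lower bounds for Euclidean balls in \cite{shamir,vz}.

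\begin{theorem}\label{th:lower}
There are an $N\times L$ matrix, a pair of kernels, and a finite family of sampling distributions with the following property. For every estimator $\tilde A$ based on $m$ independent observations, some $P$ in the family satisfies
\[
\E J_P(\tilde A)-\min J_P\gtrsim t^2\psi/m .
\]
\end{theorem}

\begin{proof}
Put $h=t/16$, and define the positive integers
\[
c=\lfloor\min(h,N/8,\sqrt s)\rfloor,\qquad a=\lfloor\min(c,(s/c^2)^{1/3})\rfloor .
\]
Then $a\le c$ and $a^3c^2\le s$. Since $c\ge\min(k,\sqrt s)/32$, we also have
\begin{equation}\label{eq:ac}
ac\ge\tfrac12\min\{c^2,(cs)^{1/3}\}\gtrsim\psi .
\end{equation}
Set
\[
\theta=\frac1{16}\sqrt{\frac{ac}{s}},\qquad\rho=\frac1{8h^2},\qquad\kappa=\frac29(1-\theta^2),
\]
so that $\theta\le1/16$, $a^2c\,\theta^2\le1$ and $m\rho=32s$.

\emph{The distributions.} Row and column features lie in a space with orthonormal basis $e_0,\dots,e_{a+c},g$. Let $\alpha_0=h$, let $\alpha_i=h/a$ for $1\le i\le a$, and let $\alpha_{a+j}=h/c$ for $1\le j\le c$. All these numbers are at least one. For $\epsilon\in\{\pm1\}^{a\times c}$, the distribution $P_\epsilon$ produces three kinds of observations.
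\begin{enumerate}
\item Anchor $q\in\{0,\dots,a+c\}$ has row and column feature $e_q/\sqrt{2\alpha_q}$, and value $1$. Its probability is $(1+\kappa)/4$ if $q=0$, and $\alpha_q/(4h)$ otherwise.
\item A probe occurs with probability $\rho$. It has value $0$ and features
\[
x=\frac{e_0+\eta g+\xi e_i}{\sqrt3},\qquad y=\frac{e_0+\eta g+\xi\tau e_{a+j}}{\sqrt3}.
\]
Here $(i,j)$ is uniform on $\{1,\dots,a\}\times\{1,\dots,c\}$. Given $(i,j)$, the signs $\eta,\xi,\tau$ are independent, with means $0$, $0$ and $\theta\epsilon_{ij}$.
\item The remaining probability goes to an entry with value $0$ in a row with zero feature.
\end{enumerate}
The first two kinds have total probability at most $3/4+1/18+1/8<1$. All features have norm at most one, and at most $8c\le N$ rows and $7c$ columns are used. All other features and entries are zero. Neither the matrix nor the kernels depend on $\epsilon$.

\emph{The minimizers.} With $X=-h\theta\epsilon$, define
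\[
A_\epsilon=\begin{pmatrix}
h&0&0&0\\
0&\frac haI_a&X&0\\
0&X^T&\frac ahX^TX+\big(\frac hc-a^2h\theta^2\big)I_c&0\\
0&0&0&0
\end{pmatrix}.
\]
Since $a^2c\,\theta^2\le1$, a Schur complement shows that $A_\epsilon$ is positive semidefinite. Its diagonal is $(\alpha_0,\dots,\alpha_{a+c},0)$, so $\nuc{A_\epsilon}=3h$ for every $\epsilon$.

The residual of $A_\epsilon$ is $1/2$ on anchors and $-\frac h3(1-\theta\epsilon_{ij}\tau)$ on probes. Multiplying the latter by the probability $(1+\theta\epsilon_{ij}\tau)/2$ of $\tau$ gives $-\frac h6(1-\theta^2)$, which does not depend on $\tau$. Under uniform signs, the mean of $xy^T$ is $(e_0e_0^T+gg^T)/3$. The probes therefore contribute $-\kappa(e_0e_0^T+gg^T)$ to $Y=tP_\epsilon[rZ]$. Adding the anchors gives
\[
Y=\sum_{q=0}^{a+c}e_qe_q^T-\kappa gg^T .
\]
This matrix satisfies \eqref{eq:kkt}, and so $A_\epsilon$ minimizes $J_{P_\epsilon}$.

Let $\Delta=\tilde A-A_\epsilon$. On probes with indices $(i,j)$, expand $\ip{\Delta}{Z}$ as a multilinear polynomial in $\eta,\xi,\tau$. The coefficient of $\tau$ is $\Delta_{i,a+j}/3$. Every sign pattern has at least half of its uniform probability. Hence \eqref{eq:breg} and Parseval's identity give
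\begin{equation}\label{eq:sep}
J_{P_\epsilon}(\tilde A)-\min J_{P_\epsilon}\ge P_\epsilon\ip{\Delta}{Z}^2\ge\frac{\rho}{18ac}\sum_{i,j}(\tilde A_{i,a+j}+h\theta\epsilon_{ij})^2 .
\end{equation}

\emph{The testing argument.} We conclude by Assouad's method \cite{tsybakov}. If $\epsilon$ and $\epsilon'$ differ in one entry, the Kullback--Leibler divergence between the laws of the two samples is
\[
\frac{m\rho}{ac}\,\theta\ln\frac{1+\theta}{1-\theta}\le\frac{4m\rho\theta^2}{ac}=\frac12 .
\]
By Pinsker's inequality, the minimum of the two laws has mass at least $1/2$. Also, $(z+h\theta)^2+(z-h\theta)^2\ge2h^2\theta^2$ for every real $z$. For uniformly random $\epsilon$, each square in \eqref{eq:sep} thus has expectation at least $h^2\theta^2/2$. The left side of \eqref{eq:sep} then has expectation at least $\rho h^2\theta^2/36=\theta^2/288\asymp ac/s$. Now use \eqref{eq:ac}.
\end{proof}

Together with \eqref{eq:split}, Theorem~\ref{th:lower} gives $\mathcal G_K\gtrsim t^2\psi/m$. Noise is not the cause. All observed values are fitted exactly by $2\sum_q\alpha_qe_qe_q^T-2hgg^T$, whose nuclear norm is $t/2$.

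Two further consequences follow. First, by \eqref{eq:split} and Theorem~\ref{th:upper}, $t^2\psi/m$ is the minimax rate for minimizing \eqref{eq:J} from samples, and KMC attains it. Second, if $\nuc{\tilde A}\le3h$, then $P_\epsilon l(\tilde A)-P_\epsilon l(A_\epsilon)$ is at least the left side of \eqref{eq:sep}. Thus every algorithm whose output stays in the nuclear norm ball of radius $3t/16$ has worst-case expected testing loss that exceeds the best in that ball by order $t^2\psi/m$ or more.

\subsection{Bounds for KKMCEX}\label{sec:ridge}

The order $t^2/m$ is familiar from leave-one-out analyses of ridge regression \cite{zhang} and from the scalar lower bound of \cite{shamir}. We include a proof for the present sampling models to complete the comparison.

\begin{theorem}\label{th:ridge}
In both sampling models, $\mathcal G_R\asymp t^2/m$.
\end{theorem}

\begin{proof}
For any $P$, the minimizer of \eqref{eq:JR} satisfies $Pr^2\le1$ and $A_0=t^2P[rZ]$. Hence $\fro{A_0}^2=t^2P[r(v-r)]\le t^2/4$. Moreover, \eqref{eq:curv} holds for $J_P^R$ with equality, for all $\Delta$, with $\Pi=0$. The proof of Theorem~\ref{th:upper} therefore applies with $k_0=D=0$. The nuclear norm of $\Delta$ is not needed there, since the term it multiplies vanishes. The upper bound follows from \eqref{eq:T1} and \eqref{eq:T2}.

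For the lower bound, use scalar features. Let $(Z,v)=(1,0)$ with probability $\rho=t^{-2}$, and $(Z,v)=(1/t,1)$ otherwise. If the first observation has weight $z$, the minimum of \eqref{eq:JR} is
\[
\phi(z)=\frac{(1-z)(1+t^2z)}{2+(t^2-1)z},\qquad\text{with}\qquad\phi''(z)=-\frac{2(1+t^2)^2}{(2+(t^2-1)z)^3}.
\]
Thus $\phi$ is concave on $[0,1]$, and $\phi''\le-2t^4/27$ on $[0,\rho]$. Let $\hat\rho$ be the training frequency of the first observation. Identity \eqref{eq:split} also holds for $J^R$, and gives
\[
\E\,\GE\ge\phi(\rho)-\E\phi(\hat\rho)\ge\frac{t^4}{27}\,\E(\rho-\hat\rho)_+^2 .
\]
The centered variable $S=m(\rho-\hat\rho)$ has variance $w=s(1-\rho)\ge s/2\ge1$, and $\E S^4\le w+3w^2\le4w^2$. H\"older's inequality gives $\E|S|\ge w^{3/2}/(\E S^4)^{1/2}\ge\sqrt w/2$. Hence $\E S_+^2\ge(\E|S|/2)^2\ge s/32$, and $\E\,\GE\gtrsim t^4s/m^2=t^2/m$.
\end{proof}

This completes the proof of Theorem~\ref{th:main}. In the inductive model, KKMCEX already reaches its worst case with one row and two columns.

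\section{Effect of the matrix size}

Theorem~\ref{th:main} separates the three regimes below, where $k=\min(N,t)$.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c|c}
Number of observations & $\mathcal G_K$ & $\mathcal G_K/\mathcal G_R$\\\hline
$t^2\ln^2t\le m\le t^2k^2$ & $t/\sqrt m$ & $\sqrt m/t$\\
$t^2k^2\le m\le t^2k^5$ & $k^{1/3}t^{4/3}m^{-2/3}$ & $(km/t^2)^{1/3}$\\
$m\ge t^2k^5$ & $k^2t^2/m$ & $k^2$
\end{tabular}
\end{center}
Fix $m$ and $t$, and let the matrix grow. The worst-case GE of KKMCEX keeps the same order. That of KMC grows as $N^2$ up to $N=s^{1/5}$ and as $N^{1/3}$ afterwards, with all growth ending once $N$ reaches $\min(t,\sqrt s)$. The contrast suggested in \cite{source} is therefore real, even though KMC searches the smaller ball.

Now fix $t$, and let $m$ grow. The Rademacher order $t/\sqrt m$ describes KMC only in the first regime. For matrices of every size the expected GE is $O(t^4/m)$, and this is attained when $N\ge t$ and $m\ge t^7$. Polynomial growth in $N$ requires large residuals: if $\beta$ is bounded by a constant, Theorem~\ref{th:upper} gives $O(t^2\ln k/m)$, within a logarithm of KKMCEX.

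These results concern global minimizers, expectations and worst-case data, and a smaller GE need not mean a smaller testing loss. The experiments in \cite{source} sample uniformly from the whole matrix, whereas our lower bound uses a designed sampling pattern. The exact order under uniform sampling remains open.

\begin{thebibliography}{99}
\bibitem{bazerque} J. A. Bazerque and G. B. Giannakis, ``Nonparametric basis pursuit via sparse kernel-based learning,'' \emph{IEEE Signal Process. Mag.}, 2013.
\bibitem{zhou} T. Zhou, H. Shan, A. Banerjee, and G. Sapiro, ``Kernelized probabilistic matrix factorization: Exploiting graphs and side information,'' in \emph{Proc. SDM}, 2012.
\bibitem{abernethy} J. Abernethy, F. Bach, T. Evgeniou, and J.-P. Vert, ``A new approach to collaborative filtering: Operator estimation with spectral regularization,'' \emph{J. Mach. Learn. Res.}, 2009.
\bibitem{kkmcex} P. Gim\'enez-Febrer, A. Pag\`es-Zamora, and G. B. Giannakis, ``Matrix completion and extrapolation via kernel regression,'' \emph{IEEE Trans. Signal Process.}, 2019.
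\bibitem{srebro} N. Srebro and A. Shraibman, ``Rank, trace-norm and max-norm,'' in \emph{Proc. COLT}, 2005.
\bibitem{sss} O. Shamir and S. Shalev-Shwartz, ``Matrix completion with the trace norm: Learning, bounding, and transducing,'' \emph{J. Mach. Learn. Res.}, 2014.
\bibitem{chiang} K.-Y. Chiang, C.-J. Hsieh, and I. S. Dhillon, ``Matrix completion with noisy side information,'' in \emph{Proc. NIPS}, 2015.
\bibitem{ledent21} A. Ledent, R. Alves, Y. Lei, and M. Kloft, ``Fine-grained generalization analysis of inductive matrix completion,'' in \emph{Proc. NeurIPS}, 2021.
\bibitem{klt} V. Koltchinskii, K. Lounici, and A. B. Tsybakov, ``Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion,'' \emph{Ann. Statist.}, 2011.
\bibitem{ledent23} A. Ledent, R. Alves, Y. Lei, Y. Guermeur, and M. Kloft, ``Generalization bounds for inductive matrix completion in low-noise settings,'' in \emph{Proc. AAAI}, 2023.
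\bibitem{zhang} T. Zhang, ``Leave-one-out bounds for kernel methods,'' \emph{Neural Comput.}, 2003.
\bibitem{sridharan} K. Sridharan, S. Shalev-Shwartz, and N. Srebro, ``Fast rates for regularized objectives,'' in \emph{Proc. NIPS}, 2008.
\bibitem{yang} T. Yang, Z. Li, and L. Zhang, ``A simple analysis for exp-concave empirical minimization with arbitrary convex regularizer,'' arXiv:1709.02909, 2017.
\bibitem{xu} H. Xu, C. Caramanis, and S. Mannor, ``Robust regression and Lasso,'' arXiv:0811.1790, 2008.
\bibitem{source} P. Gim\'enez-Febrer, A. Pag\`es-Zamora, and G. B. Giannakis, ``Generalization error bounds for kernel matrix completion and extrapolation,'' arXiv:1906.08770, 2019.
\bibitem{yaniv} R. El-Yaniv and D. Pechyony, ``Transductive Rademacher complexity and its applications,'' \emph{J. Artif. Intell. Res.}, 2009.
\bibitem{bredies} K. Bredies and D. A. Lorenz, ``Linear convergence of iterative soft-thresholding,'' \emph{J. Fourier Anal. Appl.}, 2008.
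\bibitem{liang} T. Liang, A. Rakhlin, and K. Sridharan, ``Learning with square loss: Localization through offset Rademacher complexity,'' in \emph{Proc. COLT}, 2015.
\bibitem{vz} T. Va\v{s}kevi\v{c}ius and N. Zhivotovskiy, ``Suboptimality of constrained least squares and improvements via non-linear predictors,'' arXiv:2009.09304, 2020.
\bibitem{tropp} J. A. Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Found. Comput. Math.}, 2012.
\bibitem{vershynin} R. Vershynin, \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{shamir} O. Shamir, ``The sample complexity of learning linear predictors with the squared loss,'' \emph{J. Mach. Learn. Res.}, 2015.
\bibitem{tsybakov} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\end{thebibliography}
\end{document}
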